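# Optimal rates for identification of the output nonlinearity of block-oriented systems with rough inner characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

An additive block-oriented system with i.i.d. input is observed, in white or coloured noise, through an unknown increasing nonlinearity. Hammerstein–Wiener systems are the main example. The output nonlinearity has Hölder smoothness $s>1$, the inner nonlinearities have smoothness $\beta>0$, and the signal between them is not measured. We assume geometrically fading memory, an excitation condition on two lags, and known noise moments of order below $s$. The inverse output nonlinearity is sought up to an affine map, away from the ends of its range. Its minimax uniform error is shown to be $N^{-\gamma}$ up to logarithmic factors, where $\gamma=\min\{s/(2s+1),\,s\beta/(2\beta+1)\}$. For $\beta>1/(2s-1)$ the error is of exact order $(\log N/N)^{s/(2s+1)}$, as if the inner signal were measured. The noise moments need not be known if $s\le2$ or $\beta>s/(2s+2)$. For independent covariates, the same threshold answers a question of Horowitz and Mammen on additive models whose link is increasing and at least as smooth as the components.

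**Index Terms**

block-oriented systems, Hammerstein–Wiener systems, unknown link, nonparametric identification, minimax rates.

## I. Introduction

We study the recovery of a nonlinear characteristic whose input is produced by other unknown nonlinearities and cannot be measured.

Hasiewicz, Pawlak and Śliwiński [1] treat block-oriented systems whose output is the sum of a characteristic $R(x_k)$, a "system noise" generated by past inputs, and an external noise. Their wavelet models can recover $R$ at the best nonparametric rate, whatever the stable dynamics and however rough the nuisance nonlinearities. It is natural to ask whether this insensitivity extends to a block placed behind such a system, for instance a sensor with an unknown characteristic $g$.

Parametric identification of such cascades is classical [2], and nonparametric methods for block-oriented structures are surveyed in [3]. The closest statistical problem is the additive model with an unknown link [4]. Horowitz and Mammen [5] obtained the univariate rate for all its components when they are equally smooth. They asked whether components of different smoothness each keep their own rate. Results of that type are known when the link is the identity [6]. Rates for composite functions [7] concern the composition and not its factors. In regression with generated covariates [8], [9], the inner function is learned from an auxiliary measurement, which is unavailable here.

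Let $g$ have smoothness $s>1$ and the inner characteristics smoothness $\beta$. Under the assumptions of Section II, and with known noise moments of order below $s$, we show that the best attainable error for $g^{-1}$ is, up to logarithms,

$$N^{-s/(2s+1)}+\big(N^{-\beta/(2\beta+1)}\big)^{s}. \tag{1}$$

Thus the error of the inner characteristics enters only through its $s$-th power. Behind a Lipschitz nonlinearity, which can be learned only at the rate $N^{-1/3}$, a smooth sensor can be calibrated at nearly the parametric rate. For $\beta<1/(2s-1)$ the second term dominates, and no algorithm removes it. The system noise, a disturbance in [1], is what makes $g$ identifiable.

The algorithm transforms the output so that a two-way table becomes additive. That principle goes back to Kruskal [10] and to Breiman and Friedman [11]. Here it is applied to local polynomials of the noisy output, in a form where the errors of the preliminary estimates cancel. Unbiased estimation of polynomials and the use of priors with matching moments follow Lepski, Nemirovski and Spokoiny [12]. The lower bound also uses Dobrushin's induction for partition functions [13] and Barvinok's interpolation argument [14].

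Sections II and III state the problem and give examples. Section IV constructs the algorithm, and Section V contains the theorems. Technical derivations are placed in Appendices I–IV.

## II. Problem formulation

The data $\{(x_k,y_k)\}_{k=1}^N$ come from the steady-state system

$$y_k=g(v_k)+z_k,\qquad v_k=\sum_{i=0}^{\infty}\mu_i(x_{k-i}). \tag{2}$$

For $b>0$, let $\|f\|_b$ be the Hölder norm: the sum of the uniform norms of the derivatives of order at most $\lceil b\rceil-1$ and the Hölder constant of exponent $b-\lceil b\rceil+1$ of the last one. Fix $s>1$, $\beta>0$, $L\ge1$, $0<\kappa\le1/(50L)$ and a lag $d\ge1$.

Call a continuous function $\mu$ *spread* if its range $[a,b]$ has length at least $1/L$ and $P\{\mu(x_0)\in J\}\ge|J|/L$ for every interval $J\subset[a+\kappa,b-\kappa]$.

**A1.** The inputs are i.i.d. on $[0,1]$, with an unknown density between $1/L$ and $L$.

**A2.** The noise is strictly stationary, centred and independent of the input. There are constants $L_r$ such that $E|z_0|^r\le L_r$ and $\operatorname{var}\sum_{k=1}^n z_k^r\le L_rn$ for all integers $r,n\ge1$.

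**A3.** The function $g:\mathbb R\to\mathbb R$ satisfies $|g(0)|\le L$, $g'\ge1/L$ and $\|g'\|_{s-1}\le L$.

**A4.** We have $\sum_i\|\mu_i\|_\infty\le L$, and $\mu_0,\mu_d$ are spread. Moreover $\inf\mu_i=0$ for every $i$, and $\sup\mu_0=1$.

**A5.** For every $i$, $\|\mu_i\|_\beta\le Le^{-i/L}$.

The last sentence of A4 is a normalization, since affine maps can be absorbed by $g$. By the Efron–Stein inequality, A2 covers absolutely summable linear filters driven by centred i.i.d. noise with all moments finite. No smoothness of the input density is required.

Put $T=g^{-1}$ and $\bar v=\sum_i\sup\mu_i$. We judge an estimate $\hat T$ by how well it linearizes the sensor:

$$\Delta(\hat T)=\inf_{a,b}\ \sup_{10\kappa\le u\le\bar v-10\kappa}\big|a\,\hat T(g(u))+b-u\big|. \tag{3}$$

Throughout,

$$\delta_b=(\log N/N)^{b/(2b+1)},\qquad \eta_*=\delta_s^{1/s},\qquad q=\lceil s\rceil-1.$$

Here $\delta_b$ is Stone's optimal uniform rate for a directly observed function of smoothness $b$ [15]. Constants $c,C$ depend only on the parameters of the class, which the algorithm may use. The abbreviation "w.h.p." means with probability tending to one, uniformly over the class.

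## III. Examples of systems

*Hammerstein–Wiener system.* Here $v_k=\sum_i\lambda_i\mu(x_{k-i})$, with $\lambda_0\lambda_d\ne0$. After normalization, A4 and A5 hold with suitable constants for every stable rational filter and every spread Hölder function $\mu$. A nonconstant Lipschitz function is spread for suitable $L$, because it needs an input set of length at least $c|J|$ to cross $J$. Dead zones and saturations are therefore included.

*Uryson system with a sensor.* The description used in [1] corresponds to $\mu_0=R$ and $\mu_i=\sum_j\lambda_{ji}\gamma_j$ for $i\ge1$. It also covers parallel systems and Hammerstein systems with a nuisance nonlinearity or nuisance dynamics. Our algorithm need not know which structure is present.

*Additive model with unknown link.* The static counterpart of (2) consists of i.i.d. observations of

$$Y=g\big(\mu_0(X_0)+\dots+\mu_d(X_d)\big)+z, \tag{4}$$

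where $X_0,\dots,X_d,z$ are independent.

## IV. Identification algorithm

Put $p=\lceil L\log N\rceil$. Cut the record into a fixed number of blocks of length of order $N$, separated by gaps of $p$ samples. Each table or regression below uses a new block, and $\operatorname{Av}$ denotes the average over that block.

### A. Linearization routine

Write $A_k=\mu_0(x_k)$. In the *two-lag version* put $B_k=\mu_d(x_{k-d})$, and in the *full version* put $B_k=\sum_{i\ge1}\mu_i(x_{k-i})$. Let $[0,\bar B]$ be the range of $B_k$, and let $U_k=v_k-A_k-B_k$. Define

$$\mathbf y_k=(1,y_k,\dots,y_k^D),\qquad \mathbf G=(G_0,\dots,G_D),\qquad G_r(u)=E\big(g(u+U_k)+z_k\big)^r .$$

Given the inputs entering $A_k$ and $B_k$, the mean of $\mathbf y_k$ is $\mathbf G(A_k+B_k)$. The constant $D$, and $C_0$ below, come from Lemma 4. In the full version $D=q$.

The routine receives a width $\eta$ and *pilots* $\hat A_k,\hat B_k$, whose uniform errors are at most $\eta/4$. They depend only on the inputs entering $A_k$ and $B_k$, respectively, and only on lags up to $p$.

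Let $I_k,J_k$ be the integers nearest to $\hat A_k/\eta,\hat B_k/\eta$. A cell $(a,b)$ is *interior* if

$$3\kappa\le a\eta\le1-3\kappa,\qquad 3\kappa\le b\eta\le\sup\hat B-3\kappa .$$

Denote these index ranges by $[a_-,a_+]$ and $[b_-,b_+]$, and put

$$n=\lfloor\kappa/\eta\rfloor,\qquad m_-=a_-+b_-+n,\qquad m_+=a_++b_+-3n .$$

For small $\eta$, the interval $[m_-\eta,m_+\eta]$ contains $[10\kappa,1+\bar B-10\kappa]$.

A pair $(a,b)$ is *admissible* if $m_-\le a+b\le m_+$ and the cells $(a+l,b-l)$, $0\le l<n$, are interior. For such a pair, compute the sample mean of $\mathbf y_k$ over the times at which $(I_k,J_k)$ equals each of these cells. Let $\hat M(a,b)$ be the unweighted average of the $n$ means.

For every integer $m\in[m_-,m_+]$, fix a pair $S_m=(a,b)$ with

$$a+b=m,\qquad a_-\le a\le a_+-2n,\qquad b_-+n\le b\le b_+-n .$$

Then $S_m+(t,t')$ is admissible whenever $0\le t,t'\le n$ and $m+t+t'\le m_+$.

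Finally, solve a linear program in vectors $\mathbf c_m\in\mathbb R^{D+1}$ with $|\mathbf c_m|_1\le C_0$. Write $V(a,b)=\mathbf c_{a+b}\cdot\hat M(a,b)$, and minimize $\tau$ subject to

$$|\mathbf c_m\cdot\hat M(a,b)-V(a,b)|\le\tau\quad\text{if }|m-a-b|\le K, \tag{5}$$

$$|V(a,b)-V(a',b)-V(a,b')+V(a',b')|\le\tau, \tag{6}$$

$$V(S_{m_+})-V(S_{m_-})\ge1/2 . \tag{7}$$

All pairs in these constraints are admissible, and $K\ge5L^2$ is a large constant. Condition (5) makes neighbouring transformations agree, (6) makes the table additive, and (7) excludes constant solutions.

### B. The complete procedure

**Step 1: crude pilots.** Estimate $E(y_k\mid x_k=x,\,x_{k-d}=x')$ by sample means on squares of side about $N^{-1/4}$. Choose $\tilde G(\hat\mu_0(x)+\hat\mu_d(x'))$ closest to this estimate in the uniform norm. Require $1/L\le\tilde G'\le L$ and the normalization in A4.

**Step 2: refinement.** Let $\beta_0,\beta_d$ be the smoothness indices of $\mu_0,\mu_d$, and let $\rho$ be the current bound on the pilot errors. Run the two-lag routine with $\eta=\max(4\rho,\eta_*)$. On a new block, form $\tilde y_k=\mathbf c_{I_k+J_k}\cdot\mathbf y_k$ and compute two regressions:

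- $\tilde y_k$ on $x_k$, using the times with $|J_k\eta-\tfrac12\sup\hat B|\le\kappa$;
- $\tilde y_k$ on $x_{k-d}$, using the times with $|I_k\eta-\tfrac12|\le\kappa$.

For lag $i$, use least squares with piecewise polynomials of degree $\lceil\beta_i\rceil-1$ on equal intervals of length about $\delta_{\beta_i}^{1/\beta_i}$. Subtract from each fit its infimum, and divide both by the oscillation of the first. The results are the new $\hat\mu_0,\hat\mu_d$. Repeat this step a fixed number of times.

**Step 3: the remaining lags.** From now on A5 is assumed, and $\beta$ is replaced by $\min(\beta,1)$. Define $I_k$ and $n$ with $\eta=\delta_\beta\log N$. Split $[0,1]$ into equal intervals $X$ of length about $\delta_\beta^{1/\beta}$. For $1\le i\le p$ and $1/4\le a\eta\le3/4$, compute

$$\hat F_i(a,X)=\operatorname{Av}\left[y_k\,\frac{1\{x_{k-i}\in X\}}{\operatorname{Av}1\{x_{k-i}\in X\}}\cdot\frac1n\sum_{l=0}^{n-1}\frac{1\{I_k=a+l\}}{\operatorname{Av}1\{I_k=a+l\}}\right]. \tag{8}$$

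Choose $\tilde H_i(a\eta+\hat\mu_i(x))$ closest to (8), uniformly over $a$, $X$ and $x\in X$. Require $1/L\le\tilde H_i'\le L$ and $\inf\hat\mu_i=0$. Put $\hat B_k=\sum_{i=1}^p\hat\mu_i(x_{k-i})$.

**Step 4: the output nonlinearity.** Put

$$\rho_N=\delta_{\min(\beta,1)}\log^2N ,$$

and run the full routine with $\eta=\max(C\rho_N,\eta_*)$. Let $\hat M_1$ be the coordinate of $\hat M$ corresponding to $y_k$, and let $m(w)$ minimize $|\hat M_1(S_m)-w|$. Define

$$\hat T(w)=\sum_{r=0}^q c_{m(w),r}\,E(w+z_0)^r . \tag{9}$$

*Remark 1:* Only (9) uses the noise law. For $s\le2$ it uses nothing beyond $Ez_0=0$.

*Remark 2:* In Steps 1 and 3 it suffices to minimize to within $1/N$ over a countable dense family, so the estimates are measurable. We make no claim about the computational cost of these two fits.

## V. Convergence analysis

### A. Accuracy of the linearization

The routine turns pilots of accuracy $\eta$ into a linearization of accuracy $\eta^s$.

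**Proposition 1:** *Assume A1–A4, and also A5 in the full version. Let $\eta_*\le\eta\le1/\log N$, let the pilot errors be at most $\eta/4$, and let $K$ be large enough. Then w.h.p. there is an affine function $\Lambda$, with slope in $[c,C]$, such that*

$$|\mathbf c_m\cdot\mathbf G(u)-\Lambda(u)|\le C\eta^s\qquad\text{for }m_-\le m\le m_+,\quad|u-m\eta|\le K\eta . \tag{10}$$

*Proof:* By Lemma 2, for every admissible pair,

$$\hat M(a,b)=\int\mathbf G\,d\pi_{ab}+O(\eta^s),\qquad\int u\,d\pi_{ab}(u)=\alpha_a+\alpha_b' . \tag{11}$$

Here $\pi_{ab}$ is a probability measure supported within $3\eta/2$ of $(a+b)\eta$. Lemma 4 supplies vectors with $\mathbf c_m^*\cdot\mathbf G(u)=u+O(|u-m\eta|^s)$. By (11), they satisfy (5)–(7) with $\tau=O(\eta^s)$. The optimal $\tau$ is therefore also $O(\eta^s)$.

For the computed solution, put $\psi_m=\mathbf c_m\cdot\mathbf G$. Let $\Lambda$ be the affine function with $\Lambda(m_\pm\eta)=\psi_{m_\pm}(m_\pm\eta)$. Define

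$$e_m=\psi_m-\Lambda,\qquad \mathcal U_m=\{u:|u-m\eta|\le(K+2)\eta\},$$

$$\mathcal E=\max_m\sup_{\mathcal U_m}|e_m|,\qquad\mathcal E_0=\max_m|e_m(m\eta)| .$$

On $\mathcal U_m$, the function $e_m$ is within $C_K\eta^s$ of a polynomial of degree $q$. Markov's inequality for polynomials shows that it varies by at most

$$\omega=2q^2\mathcal E/K+C_K'\eta^s$$

between points at distance at most $2\eta$. Take $C_K'$ large enough to cover also $\tau$ and the error in (11). Then

$$|\mathbf c_m\cdot\hat M(a,b)-\Lambda(\alpha_a+\alpha'_b)-e_m((a+b)\eta)|\le\omega\quad\text{if }|m-a-b|\le K. \tag{12}$$

Insert (12) in (6), using $S_m$ and its translates by $(t,0)$, $(0,t')$ and $(t,t')$. The four terms containing $\Lambda$ cancel exactly. Hence the mixed second differences of $m\mapsto e_m(m\eta)$, with steps up to $n$, are at most $5\omega$. This function vanishes at $m_\pm$, and $(m_+-m_-)/n$ is bounded. Lemma 3 gives $\mathcal E_0\le C\omega$, with $C$ independent of $K$.

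Next, (5) and (12) give $|e_m(m'\eta)|\le\mathcal E_0+3\omega$ for all $m'\in[m_-,m_+]$ with $|m'-m|\le K$. Thus $|e_m|\le\mathcal E_0+4\omega$ on a subinterval of $\mathcal U_m$ of length $K\eta$, which is at least a quarter of $\mathcal U_m$. For polynomials of degree $q$, the uniform norms on these two intervals are equivalent, with a constant depending only on $q$.

It follows that $\mathcal E\le C_1\omega$, with $C_1$ independent of $K$. For $K\ge4q^2C_1$ this yields $\mathcal E\le C\eta^s$.

Finally, $V(S_{m_\pm})=\Lambda(m_\pm\eta)+O(\eta)$. So (7) bounds the slope from below, and boundedness of the $\psi_m$ bounds it from above. ∎

### B. Rates of convergence

The first theorem concerns the inner characteristics. The other lags may be arbitrarily rough, and the memory need only be summable.

**Theorem 1:** *Assume A1–A4, $\|\mu_0\|_{\beta_0}\le L$ and $\|\mu_d\|_{\beta_d}\le L$. After sufficiently many rounds of Step 2, their number not depending on $N$, w.h.p.*

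$$\|\hat\mu_0-\mu_0\|_\infty\le C(\delta_{\beta_0}+\delta_{\beta_d}^s+\delta_s),\qquad\inf_a\|a\hat\mu_d-\mu_d\|_\infty\le C(\delta_{\beta_d}+\delta_{\beta_0}^s+\delta_s).$$

*Proof:* Consider the first regression in Step 2. The retained times have $m_-\le I_k+J_k\le m_+$, since $\bar B\ge50\kappa$. Retention is independent of $x_k$ and has probability at least $c$. By (10), the regression function is

$$\Lambda'\mu_0(x)+\text{const}+O(\eta^s).$$

On an interval of length $h$, write the normal equations in the rescaled Legendre basis and divide them by $h$. Their population matrix has eigenvalues in $[c,C]$, by A1. By Lemma 1 with $j=d$ and $W=C/h$, their entries are estimated to within $C\sqrt{\log N/(Nh)}$. The uniform error of the fit is therefore at most

$$C\Big(h^{\beta_0}+\sqrt{\log N/(Nh)}+\eta^s\Big)\le C(\delta_{\beta_0}+\eta^s).$$

The second regression is treated alike and has the same factor $\Lambda'$. Normalization preserves these bounds, the second up to a scale factor.

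One round thus replaces $\rho$ by $C(\delta_{\beta_0}+\delta_{\beta_d}+\delta_s+\rho^s)$. By Lemma 5 we start from $\rho=CN^{-c}$. Since $s>1$, a fixed number of rounds gives $\rho\le C(\delta_{\beta_0}+\delta_{\beta_d}+\delta_s)$. One more round proves the claim. ∎

**Theorem 2:** *Assume A1–A5.*

*(i) If $Ez_0^r$ is known for the integers $r<s$, then w.h.p. $\Delta(\hat T)\le C(\delta_s+\rho_N^s)$.*

*(ii) If these moments are unknown, they can be replaced by estimates so that w.h.p. $\Delta(\hat T)\le C(\delta_s+\rho_N^{\min(s,2)})$.*

*Proof:* (i) By Theorem 1 and Lemma 6, the pilots in Step 4 have errors at most $\eta/4$. Let $w=g(u)$, with $u$ in the interval in (3). By (11), $|\hat M_1(S_m)-g(m\eta)|\le2L\eta$. Hence $|g(m(w)\eta)-w|\le5L\eta$, and $|m(w)\eta-u|\le5L^2\eta\le K\eta$.

In the full version $U_k=0$. Therefore (9) and (10) give

$$\hat T(g(u))=\mathbf c_{m(w)}\cdot\mathbf G(u)=\Lambda(u)+O(\eta^s).$$

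(ii) Only $s>2$ needs attention. Build another table with width $\eta'=C\rho_N$. On a new block, retain the times with $m_-\le I_k+J_k\le m_+$; this event has probability at least $c$. By Lemma 2, at these times

$$y_k-\hat M_1(S_{I_k+J_k})=z_k+\zeta_k,\qquad|\zeta_k|\le C\eta'.$$

With the table frozen, $\zeta_k$ and retention depend only on the inputs. The central moments of the retained residuals are thus $Ez_0^r+O(\eta'^2)$, because the term linear in the centred $\zeta_k$ has mean zero. Lemma 1 estimates them to within $C\log N/\sqrt N$. The coefficients in (9) are bounded, so these errors add at most $C(\rho_N^2+\delta_s)$. ∎

### C. Optimality

**Theorem 3:** *Let the input be uniform and the noise white Gaussian with known positive variance. Let $L$ be large enough, depending on $s$ and $d$. For all large $N$ and every estimate $\hat T$, each of the following bounds holds with probability at least $1/3$ for some Hammerstein–Wiener system of the stated kind:*

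*(i) $\Delta(\hat T)\ge c\,\delta_s$, for a two-tap system satisfying A3–A5;*

*(ii) $\Delta(\hat T)\ge c\,N^{-s\beta/(2\beta+1)}(\log N)^{-5s}$, for a two-tap system satisfying A3–A5;*

*(iii) $\Delta(\hat T)\ge c\,(\log N)^{-3s}$, for a system satisfying A3–A4 whose input characteristic is linear.*

*In (i) and (ii) the linear block may be known.*

*Proof:* See Appendix IV. ∎

Theorems 2 and 3 establish (1). For $\beta>1/(2s-1)$ we have $\rho_N^s=o(\delta_s)$, so the exact order is $\delta_s$. For $\beta>s/(2s+2)$ we have $\rho_N^2=o(\delta_s)$. Ignorance of the noise law therefore costs nothing in this case, or when $s\le2$. Part (iii) shows that summable memory, which suffices in [1] and in Theorem 1, gives no uniform polynomial rate for the output nonlinearity.

**Corollary 1:** *In model (4), let the independent covariates have densities as in A1, let $z$ be Gaussian with known positive variance, and let A3–A4 hold. Suppose every $\mu_i$ is spread and $\|\mu_i\|_{\beta_i}\le L$, where $\beta_i\le s$. Put $\beta=\min_i\beta_i$.*

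*If $\beta>1/(2s-1)$, the link is estimable in the loss (3) at the rate $\delta_s$, and every $\mu_i$ is estimable uniformly, up to scale, at the rate $\delta_{\beta_i}$.*

*If $\beta<1/(2s-1)$ and $L$ is large, the optimal exponent for the link is $s\beta/(2\beta+1)$, which is smaller than $s/(2s+1)$.*

*Proof:* Replace $x_{k-i}$ by the $i$-th covariate of observation $k$. The bound of Lemma 1 now follows from Bernstein's inequality and truncation. The rest of the upper-bound proofs uses only independence of the covariates, so Theorems 1 and 2 hold, with any $i\ge1$ in the role of $d$.

For the lower bound, take the function $\mu_\theta$ of Appendix IV as the roughest component and $-x$ as another, one of the two having index $0$. Take $2x/L$ for the remaining components. For large $L$, these change the known offsets $a_k$ there by less than $0.05$, and the proof is unchanged. ∎

## VI. Conclusions

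We have found the minimax exponent for an increasing output nonlinearity behind an unknown additive block-oriented system with geometrically fading memory. Above the threshold $\beta=1/(2s-1)$, the lack of any measurement of the inner signal does not affect the rate. Below it, the attainable error is the $s$-th power of the inner error, up to logarithms.

The exact logarithmic factor at and below the threshold remains open. So do the cost of unknown noise moments when $s>2$ and $\beta\le s/(2s+2)$, and the optimal rate for an inner characteristic smoother than $g$.

## Appendix I. Errors of the empirical averages

We use two standard inequalities.

- *Freedman [16].* A sum of martingale differences bounded by $b$, with total conditional variance at most $V$, exceeds $C(\sqrt{Vt}+bt)$ in modulus with probability at most $2e^{-t}$.
- *McDiarmid [17].* A function of independent variables with bounded differences $c_l$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_l^2)$.

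Let $\mathcal F_k$ be generated by the whole noise path and the inputs up to time $k$. A *weight* is $w_k=w(x_k,\dots,x_{k-p})$, where the function $w$ may depend on earlier blocks. Unconditional expectations are stationary expectations with this function frozen.

**Lemma 1:** *Assume A1–A4. Consider polynomially many weights, each satisfying $|w_k|\le W$ and $E(|w_k|\mid\mathcal F_{k-j-1})\le C$, where $1\le W\le N^{1-c}$ and $0\le j\le p$. For any fixed $R$, w.h.p. all of them satisfy*

$$|\operatorname{Av}w_ky_k^r-Ew_ky_k^r|\le C\sqrt{\frac{((j+1)W+p)\log N}{N}},\qquad0\le r\le R .$$

*Proof:* By A2, w.h.p.

$$\max_k|z_k|^R\le N^{c/4},\qquad|\operatorname{Av}z_k^a-Ez_0^a|\le\sqrt{\log N/N}\quad(a\le2R).$$

Fix such a noise path, and put $\xi_k=\sum_{i>p}\mu_i(x_{k-i})$. Changing $x_l$ changes $\operatorname{Av}z_k^a\,g(u+\xi_k)^{r-a}$ by at most

$$c_l=CN^{-1}\sum_{k>l}|z_k|^a\|\mu_{k-l}\|_\infty,$$

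where $k$ runs over the block. Young's convolution inequality gives $\sum c_l^2\le C/N$. McDiarmid's inequality, a grid of mesh $1/N$ in $u$, and the binomial formula show that w.h.p.

$$\sup_{0\le u\le L}\big|\operatorname{Av}(g(u+\xi_k)+z_k)^r-E(g(u+\xi_k)+z_k)^r\big|\le C\sqrt{\log N/N}. \tag{13}$$

Put $Y_k=w_ky_k^r$. Because of the gaps between blocks,

$$E(Y_k\mid\mathcal F_{k-p-1})=\int(g(u+\xi_k)+z_k)^r\,d\pi(u),$$

where the signed measure $\pi$ does not depend on $k$ and has total variation at most $C$. Hence (13) controls the average of these conditional means.

The variables $Y_k-E(Y_k\mid\mathcal F_{k-j-1})$ are martingale differences along each residue class modulo $j+1$. They are bounded by $CWN^{c/4}$, and their conditional variances are at most $CW(1+z_k^{2R})$. Apply Freedman's inequality in each class and the Cauchy–Schwarz inequality across classes. The total is at most

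$$C\sqrt{(j+1)WN\log N}+C(j+1)WN^{c/4}\log N,$$

and the first term dominates. The differences $E(Y_k\mid\mathcal F_{k-j-1})-E(Y_k\mid\mathcal F_{k-p-1})$ are treated alike, with $(C,p)$ in place of $(W,j)$. The failure probabilities can be made smaller than any fixed negative power of $N$, so a union bound completes the proof. ∎

**Lemma 2:** *Assume A1–A4, and also A5 in the full version. Let $N^{-1/3}\log N\le\eta\le1/\log N$, and let the pilot errors be at most $\eta/4$. Then w.h.p., for all admissible pairs,*

$$\Big|\hat M(a,b)-\int\mathbf G\,d\pi_{ab}\Big|\le C\sqrt{\log N/(N\eta)} .$$

*Here $\pi_{ab}$ is a probability measure supported within $3\eta/2$ of $(a+b)\eta$, with mean of the form $\alpha_a+\alpha_b'$.*

*Proof:* We first show that $P\{B_k\in J\}\ge c|J|$ for short intervals $J\subset[2\kappa,\bar B-2\kappa]$. In the two-lag version this is A4.

In the full version, write a point of $J$ as $b_1+b_2$. Take $b_1$ in the range of $\mu_d$, at least $2\kappa$ from its ends, and $b_2$ in the range of the sum over the other positive lags. By A1 and A5, that sum is within $\kappa/2$ of $b_2$ with probability at least $c$: it suffices to confine a fixed number of inputs to intervals of fixed length. Independence and the spread of $\mu_d$ give the claim.

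Thus $p_a=P\{I_k=a\}$ and $p_b'=P\{J_k=b\}$ are at least $c\eta$ for interior cells. Let $\pi_{ab}$ be the average of the conditional laws of $A_k+B_k$ in the cells $(a+l,b-l)$, $0\le l<n$. Its support is as stated. Its mean is additive because $(A_k,I_k)$ and $(B_k,J_k)$ are independent.

For a single cell, let $M_{ab}$ be the conditional mean of $\mathbf y_k$, and put

$$w_k^{ab}=\frac{1\{I_k=a,J_k=b\}}{p_ap_b'},\qquad e_{ab}=\operatorname{Av}w_k^{ab}(\mathbf y_k-M_{ab}),\qquad f_{ab}=\operatorname{Av}w_k^{ab}.$$

Lemma 1, with $j=p$ and $W=C\eta^{-2}$, bounds $|e_{ab}|$ and $|f_{ab}-1|$ by $C\log N/(\eta\sqrt N)$. The error of the cell mean is therefore

$$e_{ab}/f_{ab}=e_{ab}+O\big(\log^2N/(N\eta^2)\big).$$

The remainder is within the claimed bound, since $N\eta^3\ge\log^3N$.

The averaged weight $n^{-1}\sum_lw_k^{a+l,b-l}$ is at most $C/\eta$. Its conditional mean given $\mathcal F_{k-1}$ is at most $C$, because $J_k$ determines $l$. The same bounds hold in modulus with the bounded factors $M_{a+l,b-l}$ inserted. Lemma 1 with $j=0$ now bounds $n^{-1}\sum_le_{a+l,b-l}$ as required. ∎

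## Appendix II. Two deterministic lemmas

The first is a form of Whitney's theorem on second differences [18].

**Lemma 3:** *Let $e$ be a continuous function on a compact interval, or a function on an interval of integers, vanishing at both ends. Suppose the interval has length at most $Rt_0$, where $R$ is an integer, as is $t_0$ in the discrete case. If*

$$|e(u+t+t')-e(u+t)-e(u+t')+e(u)|\le\omega$$

*whenever $0\le t,t'\le t_0$ and the arguments lie in the interval, then $|e|\le R^2\omega$.*

*Proof:* Split any step into $R$ steps of size at most $t_0$. By telescoping, every second difference is at most $R^2\omega$. Let $u$ maximize $|e|$, and let $t$ be its distance to the nearer end. One of $e(u\pm t)$ vanishes, so $|e(u+t)-2e(u)+e(u-t)|\ge|e(u)|$. ∎

**Lemma 4:** *Under A2–A4 there are constants $D,C_0$ with the following property. For every $t\in[0,L]$, some $\mathbf c$ with $|\mathbf c|_1\le C_0$ satisfies*

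$$|\mathbf c\cdot\mathbf G(u)-u|\le C|u-t|^s\qquad\text{for }|u-t|\le1 .$$

*In the full version one can take $D=q$.*

*Proof:* The polynomials $w\mapsto E(w+z_0)^r$ are monic and have bounded coefficients. So, for any polynomial $P$ of degree at most $D$ with bounded coefficients, $EP(g(u+U_k))$ is a bounded combination of $G_0(u),\dots,G_D(u)$. If $U_k=0$, take for $P$ the Taylor polynomial of degree $q$ of $T$ at $g(t)$.

In general, consider the matrix

$$\big[\partial_u^jE(u+U_k)^a\big|_{u=t}\big]_{0\le j,a\le q}.$$

It is triangular, with bounded entries and diagonal entries $a!$, so its inverse is bounded.

On any fixed compact interval, the powers $T^a$, $a\le q$, have bounded Hölder norm of order $s>q$. They therefore range over a relatively compact subset of $C^q$. For any $\epsilon>0$, each is within $\epsilon$ in $C^q$ of a polynomial $P_a$ from a finite list that does not depend on $g$.

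For small $\epsilon$, replacing $(u+U_k)^a=T^a(g(u+U_k))$ by $P_a(g(u+U_k))$ leaves the matrix boundedly invertible. Hence a bounded combination of the functions $EP_a(g(u+U_k))$ has the same derivatives at $t$ as the identity, up to order $q$. Taylor's formula finishes the proof. ∎

## Appendix III. Errors of the pilots

**Lemma 5:** *Under the assumptions of Theorem 1, the estimates of Step 1 have w.h.p. uniform errors $O(\rho)$, where $\rho=N^{-\min(\beta_0,\beta_d,1)/5}$.*

*Proof:* The regression function is $G_1(\mu_0(x)+\mu_d(x'))$. By Hölder continuity and Lemma 1, the sample means are within $O(\rho)$ of it, and so is the selected fit. The increasing function $\phi=\tilde G^{-1}\circ G_1$ therefore satisfies

$$\phi(\mu_0(x)+\mu_d(x'))=\hat\mu_0(x)+\hat\mu_d(x')+O(\rho).$$

Let $0\le t,t'\le1/L$ and $0\le u\le1+\bar B-t-t'$. Write $u=a+b$ with $a\in[0,1-t]$ and $b\in[0,\bar B-t']$. The values $a,a+t$ are attained by $\mu_0$, and $b,b+t'$ by $\mu_d$. So the mixed second difference of $\phi$ is $O(\rho)$.

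By Lemma 3, $\phi$ is within $O(\rho)$ of its chord on $[0,1+\bar B]$. Thus, up to $O(\rho)$, the two estimates are affine images of $\mu_0,\mu_d$ with a common positive slope. The normalization forces this slope to be $1+O(\rho)$ and the intercepts to be $O(\rho)$. ∎

**Lemma 6:** *Under A1–A5, the pilot $\hat B_k$ of Step 3 has w.h.p. uniform error $O(\rho_N)$.*

*Proof:* Recall that $\beta\le1$ and $\eta=\delta_\beta\log N$ in this step. By Theorem 1, $\|\hat\mu_0-\mu_0\|_\infty\le\eta/4$.

By Lemma 1 with $j=p$, the frequencies in (8) have relative errors $O(\eta)$. Replace them by the probabilities. The resulting weight has mean one and is bounded by $C\delta_\beta^{-1/\beta}$. Lemma 1 bounds the deviation of the weighted average of $y_k$ by $O(\eta)$. It also shows that the weighted average of $|y_k|\le1+y_k^2$ is bounded, so the replacement costs $O(\eta)$. Consequently

$$\hat F_i(a,X)=H_i(a\eta+\mu_i(x))+O(\eta),\qquad x\in X,$$

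where

$$H_i(u)=\frac1n\sum_{l=0}^{n-1}E\,g\Big(u+l\eta+\sum_{j\ne0,i}\mu_j(x_{k-j})\Big),\qquad 1/L\le H_i'\le L .$$

Put $\phi=\tilde H_i^{-1}\circ H_i$, which is Lipschitz. For all $x$ and all $t\in[1/4,3/4]$,

$$\phi(t+\mu_i(x))-(t+\mu_i(x))=\hat\mu_i(x)-\mu_i(x)+O(\eta).$$

If $|\mu_i(x)-\mu_i(x')|\le1/2$, we can choose $t,t'$ so that the left sides for $x$ and $x'$ coincide. The range of $\mu_i$ is an interval of length at most $L$, so boundedly many such comparisons connect any two points. Thus $\hat\mu_i-\mu_i$ has oscillation $O(\eta)$. Both functions have infimum zero, so $\|\hat\mu_i-\mu_i\|_\infty=O(\eta)$.

Summing over $i\le p$ gives $O(\rho_N)$. The omitted lags contribute $O(1/N)$, by A5. ∎

## Appendix IV. Proof of the lower bounds

We describe the systems before the normalization in A4. That normalization changes scales by a factor $1+o(1)$ only.

### A. Separation of two characteristics

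Let $g=\mathrm{id}+\tau\psi$ and $\bar g=\mathrm{id}+\tau\bar\psi$. Assume $\tau\to0$, $|\psi|,|\bar\psi|\le1$, and $\tau\psi',\tau\bar\psi'\to0$ uniformly. Suppose that $\psi-\bar\psi$ has a second difference of modulus at least one, at points lying a fixed distance inside the interval in (3).

*Then, for large $N$, no $\hat T$ has loss below $\tau/20$ for both characteristics.*

Indeed, suppose it had. On a common interval, both inverses $T,\bar T$ would be within $\tau/20$ of affine images of $\hat T$. The ratio of the two slopes would tend to one, since both inverses tend to the identity. Hence $\bar T\circ g$ would be within $3\tau/20$ of an affine function, and its second differences would be at most $3\tau/5$. This contradicts

$$\bar T(g(u))=u+\tau(\psi-\bar\psi)(u)+o(\tau).$$

### B. Proof of (i)

Take $v_k=x_k-x_{k-d}$ and $g_j(u)=u+h^s\psi_0((u-u_j)/h)$. Here $\psi_0$ is a smooth bump with maximum $\psi_0(0)=1$, and there are $J\asymp1/h$ translates with disjoint supports in $[-1/2,1/2]$.

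The density of $v_k$ is bounded, so the pairwise Kullback–Leibler divergences are at most $CNh^{2s+1}$. For $h=c\eta_*$ with small $c$, they are at most $\frac14\log J$. By Fano's inequality [19], every test then errs with probability at least $3/4-\log2/\log J$ under some hypothesis. Part A gives the claim.

### C. Proof of (ii)

For $\beta\ge1$ the claim follows from (i), so let $\beta<1$.

*The priors.* With a large constant $C_*$, put

$$\nu=\lceil\log N\rceil,\qquad Q=\big\lceil(C_*N\log N)^{1/(2\beta+1)}\big\rceil,\qquad\alpha=Q^{-\beta},\qquad h=\frac{\alpha}{72\nu^4}.$$

For $Q/2\le l\le Q$, let the $\theta_l$ be independent, each the mean of $\nu^3$ independent uniform variables on $[-1,1]$. Put $\theta_l=0$ for $l<Q/2$.

The characteristic function of a random $\theta_l$ is $(\sin(\omega/\nu^3)/(\omega/\nu^3))^{\nu^3}$. On a disc of radius $\nu^3$ about a real $\omega$ with $|\omega|\ge9\nu^3$, its modulus is at most $(e/8)^{\nu^3}$. Cauchy's estimate gives

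$$|E\,\theta_l^a\,e^{\mathrm i\omega\theta_l}|\le e^{-\nu^3}\qquad\text{for }|\omega|\ge9\nu^3,\quad0\le a\le\nu^3 . \tag{14}$$

Let $\Theta$ be the piecewise linear function with $\Theta(l/Q)=\theta_l$. Define

$$\mu_\theta(x)=x+3\alpha\sin(2\pi Qx)+\alpha\Theta(x),\qquad v_k=\mu_\theta(x_k)-\mu_\theta(x_{k-d}),$$

$$g_\pm(u)=u\pm h^s\psi(u),\qquad\psi(u)=\cos^{2\nu^2}(u-0.8)\,\cos(u/h).$$

*Membership in the class.* The function $\psi$ is a combination of exponentials whose frequencies lie within $2\nu^2$ of $\pm1/h$. The moduli of the coefficients sum to one. Hence $\|\psi^{(j)}\|_\infty\le(2/h)^j$, which gives A3.

The function $\mu_\theta(x)-x$ is bounded by $4\alpha$ and has Lipschitz constant at most $21\alpha Q$. Its Hölder constant is thus at most $21$, which gives A5.

To check that $\mu_\theta$ is spread, take $J\subset[\kappa/2,1-\kappa/2]$ with centre $u$ and length at most $\alpha$. At least $\alpha Q/2$ periods of the sine lie within $\alpha/2$ of $u$. In each of them $\mu_\theta$ crosses $J$, with slope at most $22\alpha Q$. Therefore $P\{\mu_\theta(x_0)\in J\}\ge|J|/44$. Longer intervals are handled by subdivision.

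At consecutive multiples of $\pi h$ near $0.8$, the values of $\psi$ alternate between $1+o(1)$ and $-1+o(1)$. So Part A applies with $\tau=h^s$, on the interval $[-0.9,0.9]$ common to all these systems. Also

$$h^s\ge cN^{-s\beta/(2\beta+1)}(\log N)^{-5s}.$$

It remains to prove that the two laws of the data, averaged over $\theta$, have total variation distance $o(1)$.

*A more informative experiment.* Reveal $x_{1-d},\dots,x_N$. Call $k$ *active* if $x_k\ge0.6$ and $x_{k-d}\le0.4$. At other times $v_k\in[-1.1,0.7]$, so $|\psi(v_k)|\le e^{-c\nu^2}$. Deleting these terms changes the laws by $o(1)$. At active times $v_k=a_k+\alpha\Theta(x_k)$, with $a_k$ known.

Split each $z_k$ into three independent Gaussian parts of variance $\sigma^2$. Reveal three noisy observations with means

$$\alpha\Theta(x_k),\qquad-\alpha\Theta(x_{k-d}),\qquad\pm h^s\psi(a_k+\alpha\Theta(x_k))\,1\{k\text{ active}\}.$$

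Their sum determines $y_k$, so it suffices to treat this experiment.

Assign each observation $Y_o$ to the interval $[l/Q,(l+1)/Q)$ containing its argument of $\Theta$. Its mean $m_o^\pm(\theta)$ depends only on $\theta_l,\theta_{l+1}$, is $1$-Lipschitz in them, and is bounded by $\alpha$. W.h.p. each interval receives at most $6N/Q$ observations. Put

$$H_l^\pm=\sigma^{-2}\sum_{o\text{ in interval }l}\big(Y_om_o^\pm-\tfrac12(m_o^\pm)^2\big),\qquad H^\pm=\sum_lH_l^\pm,\qquad Z_\pm(t)=E_\theta e^{tH^\pm}.$$

The likelihood ratio of the two mixtures is $Z_+(1)/Z_-(1)$.

Given the inputs and the true parameters, $H_l^\pm(\theta)$ is Gaussian for each fixed $\theta$. Its variance and the modulus of its mean are at most $CN\alpha^2/Q\le C/(C_*\log N)$. Take a grid of mesh $N^{-3}$ in $(\theta_l,\theta_{l+1})$. For large $C_*$, a union bound shows that w.h.p.

$$\max_o|Y_o|\le N,\qquad\max_{l,\pm}\sup_\theta|H_l^\pm|\le1/60 . \tag{15}$$

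Fix data satisfying (15).

*Cumulants of low order.* Expand $H^\pm$ into monomials in $\theta$ of degree at most two and products of one or two exponentials $e^{\mathrm i\omega\alpha\Theta(x_k)}$, with $k$ active. The moduli of the coefficients sum to at most $N^3$.

For $r\le\nu$, the difference $(H^+)^r-(H^-)^r$ contains only terms with an odd number of exponentials, at most $2\nu$ of them. Their frequencies $\omega$ have a sum of modulus at least $1/h-4\nu^3\ge1/(2h)$.

Each $\Theta(x_k)$ here is a convex combination of two random coordinates. Hence at most $4\nu$ coordinates occur in the exponent, and one of them has a frequency of modulus at least $\alpha/(8\nu h)=9\nu^3$. Independence and (14) give

$$|E_\theta(H^+)^r-E_\theta(H^-)^r|\le2N^{3r}e^{-\nu^3}.$$

The $r$-th cumulant is a sum of at most $r^r$ products of moments, with coefficients at most $r^r$. Also $|E_\theta(H^\pm)^j|\le N^{3j}$. Thus the Taylor coefficients of $\log Z_+$ and $\log Z_-$ of order at most $\nu$ differ by at most $e^{C\nu^2-\nu^3}$.

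*Cumulants of high order.* Fix a sign and a complex $t$ with $|t|\le e^2$. By (15), the variables $u_l=e^{tH_l}-1$ satisfy $|u_l|\le1/6$. Number the intervals from $1$ to $Q$, and put

$$Z_m=E_\theta\prod_{l\le m}(1+u_l),\qquad Z_0=Z_{-1}=1 .$$

Expand the product and group its terms by the maximal run of consecutive factors $u_l$ ending at $m$. Factors separated by a gap are independent, so

$$Z_m=Z_{m-1}+\sum_{j=1}^mE_\theta(u_m\cdots u_{m-j+1})\,Z_{m-j-1}.$$

We claim that $|Z_m/Z_{m-1}-1|\le1/2$. If this holds for the earlier indices, then $|Z_{m-j-1}/Z_{m-1}|\le2^j$. The recursion then gives the bound $\sum_{j\ge1}3^{-j}=1/2$, which proves the claim.

Hence $\log Z_\pm(t)=\sum_m\log(Z_m/Z_{m-1})$ is analytic and bounded by $Q\le N$ on the disc $|t|\le e^2$. By Cauchy's estimate, its Taylor terms of order above $\nu$ contribute $O(Ne^{-2\nu})=o(1)$ at $t=1$.

We conclude that $Z_+(1)/Z_-(1)\to1$, uniformly on the event (15). This event has probability tending to one, so the total variation distance tends to zero. This proves (ii).

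### D. Proof of (iii)

Take

$$v_k=x_k+x_{k-d}+\nu^{-3}\sum_{l=1}^{\nu^3}x_{k-l(N+d)},\qquad g_\pm(u)=u\pm h^s\cos(u/h),\qquad h=\frac1{18\nu^3}.$$

For $1\le k\le N$, the last term of $v_k$ is $(1+\theta_k)/2$, where the $\theta_k$ are i.i.d., independent of $x_{1-d},\dots,x_N$, and satisfy (14). Given those inputs, the outputs are independent. Relative to the noise density, each has density $E_\theta e^{H^\pm}$, where

$$H^\pm=\big(y\,g_\pm(v_k)-\tfrac12g_\pm(v_k)^2\big)/\operatorname{var}z_0 .$$

W.h.p. all $|y_k|\le\nu^{3/4}$. For such $y$, expand $H^\pm$ into monomials in $\theta_k$ times exponentials. The moduli of the coefficients sum to at most $C\nu^{3/4}$. In any power of $H^\pm$, every term that depends on the sign has a frequency of modulus at least $1/(2h)=9\nu^3$.

Expanding $e^{H^\pm}$ and applying (14) up to order $\nu$, we obtain

$$|E_\theta e^{H^+}-E_\theta e^{H^-}|\le2e^{C\nu^{3/4}-\nu^3}+2\sum_{r>\nu}\frac{(C\nu^{3/4})^r}{r!}=O(N^{-3}).$$

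Both densities are at least $e^{-C\nu^{3/4}}$, so their ratio is $1+o(1/N)$. The total variation distance between the two laws of the whole record therefore tends to zero. Part A gives the lower bound $ch^s$. ∎
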